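# Learning from mutually excluding ellipsoids with dimension-free guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local metric learning surrounds each example with an ellipsoid that has its own shape and orientation. We ask whether the volume of these ellipsoids alone controls generalization. Suppose that the data lie in a ball of fixed radius, that each example is the center of an ellipsoid of Gaussian volume at least $v$, and that ellipsoids of opposite classes are disjoint. Nothing is assumed about the class boundary or about how the metric varies. We prove that the resulting VC dimension is at most $v^{-2-o(1)}$ as $v\to0$, uniformly in the ambient dimension. The exponent is optimal, since in high dimension halfspaces with margin of order $v$ already attain it. Under the same assumptions, we derive recall and F-measure guarantees that do not depend on the class imbalance, for a rule that is not claimed to be efficient. No dimension-free bound holds if the ellipsoids only exclude the *points* of the other class.

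## 1. Introduction

Metzler et al. [13] learn from imbalanced data by centering an ellipsoid at each positive example and making it as large as the negative examples allow. Their algorithm, ME², comes with a stability bound on the hinge loss of each ellipsoid over new negatives. They leave open how the quality of the learned ellipsoids relates to the generalization error of a classifier. The same question arises in anisotropic robustness certification, where a volume is maximized separately at each example [8].

For linear classifiers the answer is classical: a margin $\gamma$ in the unit ball gives VC dimension $O(\gamma^{-2})$ in every dimension [15]. For arbitrary boundaries, bounds are known when one metric serves the whole space, whether it is fixed [9] or learned [12,16]. Analyses of local metrics control their number [7] or assume that they vary smoothly [18]. These results do not cover a model with one unrelated matrix per example, whose number of parameters grows with the sample.

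We show that the classical bound extends to this model, with the width of the margin replaced by a volume. One change to ME² is needed: both classes receive ellipsoids, and these must exclude one another. We prove three things.

1. For bounded data and mutually excluding ellipsoids of Gaussian volume at least $v$, the VC dimension is at most $v^{-2-o(1)}$, uniformly in the dimension. Up to the $o(1)$, arbitrary boundaries and arbitrary local metrics need no more examples than large-margin halfspaces need in high dimension.
2. Under this condition, $v^{-2-o(1)}$ positive examples suffice for high expected recall and F-measure, whatever the number of negatives.
3. The exponent 2 is optimal, and exclusion of points is not enough. For local metrics of rank $k\ge3$ and margin $\gamma$, in dimension at least $2k$, the exponent of $1/\gamma$ lies between $2k-\sqrt{8k}$ and $2k$. For one fixed metric it is at most $k$.

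The proof starts from the fact that two concentric ellipsoids always have a large intersection, used in the spirit of Bollobás's set-pair inequality [6]. This quickly gives a bound with a factor $d^2$ in dimension $d$.

The main work is to remove that factor. With random projections [3], describing a direction in which an ellipsoid has width $1/L$ costs about $L^2$ bits. Such a direction is only useful if an ellipsoid of the other class shares it, and forgetting it multiplies *both* volumes by $L$. We deduce that a dictionary of about $v^{-2}/L^2$ directions suffices at this scale. A chaining argument over $L$ then gives a total cost of about $v^{-2}$.

Section 2 gives the primal and dual forms of the model. Section 3 proves the guarantees, Section 4 gives lower bounds, and Section 5 concludes.

## 2. Mutually excluding ellipsoids

### 2.1. Problem formulation

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The data lie in $K\mathbb B$. For a positive semi-definite (PSD) matrix $M$, let
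$$E(x,M)=\{z:(z-x)^TM(z-x)\le1\}.$$
The radius used in [13] is absorbed into $M$. The *Gaussian volume* of $M$ is
$$\mathrm{vol}(M)=\Pr(Z^TMZ\le1),\qquad Z\sim\mathcal N(0,I).$$
In fixed dimension, it is comparable to the product of the semi-axes truncated at 1. For a slab of half-width $\gamma\le1$, it is of order $\gamma$ in every dimension.

**Definition 1.** Let $\mathcal M$ be a set of PSD matrices. A labeling $y\in\{\pm1\}^N$ of points $x_1,\dots,x_N$ is *admissible* if there are $M_1,\dots,M_N\in\mathcal M$ such that
$$E(x_i,M_i)\cap E(x_j,M_j)=\emptyset\quad\text{whenever }y_i\ne y_j .$$
A set is *shattered* if all its labelings are admissible. The *capacity* $\mathrm{cap}(\mathcal M)$ is the largest size of a shattered subset of $K\mathbb B$. We put $\mathcal M_v=\{M:\mathrm{vol}(M)\ge v\}$.

The matrices may depend on the whole labeled sample, and ellipsoids of the same class may overlap. The capacity is the VC dimension of a partial concept class in the sense of [2].

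### 2.2. Dual version

For $M\succeq I$, let $P(M)=\{\xi:\xi^TM^{-1}\xi\le1\}$ be the polar ellipsoid. It contains $\mathbb B$.

**Definition 2.** Matrices $M_i\succeq I$ attached to labeled points $x_i$ are *$\sigma$-separated* if every pair with $y_i\neq y_j$ has a *separator*, that is, a vector $\xi\in P(M_i)\cap P(M_j)$ with $\langle\xi,x_i-x_j\rangle\ge\sigma$.

If opposite ellipsoids are disjoint, their matrices are 1-separated. Indeed, a separating hyperplane gives $\xi$ with
$$\langle\xi,x_i-x_j\rangle>(\xi^TM_i^{-1}\xi)^{1/2}+(\xi^TM_j^{-1}\xi)^{1/2},$$
and we scale the right-hand side to 1.

Take an orthonormal eigenbasis of $M\succeq I$. Let $W(M)$ have one row $\sqrt{\lambda-1}\,e^T$ for each eigenvector $e$ with eigenvalue $\lambda>2$, and let $V(M)$ be the span of these rows. The rows belong to $P(M)$, and $W=W(M)$ satisfies
$$I+W^TW\preceq M\preceq2(I+W^TW).$$
Hence every $\xi\in P(M)$ can be written as
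$$\xi=W^Tu+b,\qquad |u|,|b|\le\sqrt2.\tag{1}$$
In particular, $\xi$ is within $\sqrt2$ of $V(M)$. If $\det M\le\Lambda^2$, then $|\xi|\le\Lambda$ and $\dim V(M)\le2\log_2\Lambda$.

We write $S\vee I$ for the matrix obtained from $S$ by raising its eigenvalues below 1 to 1, and $h_H$ for the support function of a convex set $H$. We will use the standard inequality
$$\det(I+S+S')\le\det(I+S)\det(I+S')\qquad(S,S'\succeq0).\tag{2}$$

## 3. Generalization guarantees

### 3.1. A bound in finite dimension

We rely on three classical results. Below, $C$ denotes absolute constants.

**Theorem 1.**

(i) *(Nets [5].) Fix a probability measure on $\mathbb R^D$ and $\mu\in(0,1]$. With probability at least $0.9$, a sample of $\lceil CD^2\mu^{-1}\ln(2/\mu)\rceil$ independent points meets every set of measure at least $\mu$ that is defined by two quadratic inequalities.*

(ii) *(Projections [17, Thm 4.6.1].) Let $\Pi$ be a $D\times d$ matrix with independent $\mathcal N(0,1/D)$ entries, let $U$ be a subspace, and let $\delta,\beta\in(0,1/2)$. If $D\ge C\delta^{-2}(\dim U+\ln(1/\beta))$, then with probability at least $1-\beta$,*
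$$|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\delta|a||b|\quad\text{for all }a,b\in U.$$
*We then say that $\Pi$ is $\delta$-accurate on $U$.*

(iii) *(One-inclusion graphs [10].) Let $\mathcal Y\subseteq\{\pm1\}^N$ have VC dimension at most $D$. The pairs of elements of $\mathcal Y$ at Hamming distance one can be oriented so that all out-degrees are at most $D$.*

**Proposition 1.** *With $\mu=e^{-K^2/2}v^2$, we have $\mathrm{cap}(\mathcal M_v)\le Cd^2\mu^{-1}\ln(2/\mu)$.*

**Proof.** For a symmetric set $G$ and a standard Gaussian vector $Z$,
$$\Pr(Z\in x+G)=e^{-|x|^2/2}\,\mathbb E\big[\mathbf 1_G(Z)\cosh\langle x,Z\rangle\big]\ge e^{-|x|^2/2}\Pr(Z\in G).\tag{3}$$
The Gaussian correlation inequality [14] states that $\Pr(Z\in G\cap G')\ge\Pr(Z\in G)\Pr(Z\in G')$ for symmetric convex sets. So $E(x,M)\cap E(x,M')$ has Gaussian measure at least $\mu$ whenever $|x|\le K$ and $M,M'\in\mathcal M_v$.

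Fix a net as in Theorem 1(i). For each labeling of a shattered set, choose ellipsoids and mark the net points that lie in a positive ellipsoid. If two labelings disagree at $x_i$, some net point lies in both of their ellipsoids at $x_i$. Exactly one of the two labelings marks this point. Thus the marks determine the labeling, and the shattered set is no larger than the net. ∎

### 3.2. Technical lemmas

Throughout Sections 3.2–3.4, $\varepsilon\in(0,1/10]$ is fixed and $\Lambda$ is sufficiently large in terms of $\varepsilon$ alone. Put
$$k=\lfloor2\log_2\Lambda\rfloor,\qquad m=\lceil25\ln^2\Lambda\rceil,\qquad\ell=\lceil\ln^6\Lambda\rceil,$$
$$\mathcal D=\{M\succeq I:\det M\le\Lambda^2\}.$$

**Lemma 1.** *Let $\rho>0$, $\tau=3\rho/\sqrt\varepsilon$ and $Z\sim\mathcal N\big(0,\frac{\rho^2}{4\varepsilon\ln\Lambda}I\big)$, in any dimension.*

(a) *If $|z|\le\rho$ and $\det(I+A^TA)\le\Delta^2$ with $1\le\Delta\le2\Lambda^2$, then $\Pr(|A(Z-z)|\le\tau)\ge\Lambda^{-2\varepsilon}/(2\Delta)$.*

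(b) *For every fixed $b$, $\Pr(|\langle b,Z\rangle|>\tau|b|)\le\Lambda^{-12}$.*

**Proof.** Let $a^2$ be the variance of a coordinate of $Z$, so that $e^{-\tau^2/2a^2}=\Lambda^{-18}$. The Gaussian tail bound gives (b). Next,
$$\mathbb Ee^{-|AZ|^2/2a^2}=\det(I+A^TA)^{-1/2}\ge1/\Delta .$$
Therefore $\Pr(|AZ|\le\tau)\ge1/\Delta-\Lambda^{-18}\ge1/(2\Delta)$. By (3), the shift by $z$ costs at most a factor $e^{-\rho^2/2a^2}=\Lambda^{-2\varepsilon}$. ∎

The next lemma measures the volume gained by forgetting a direction.

**Lemma 2.** *Let $M\in\mathcal D$ and $L\ge1$. Let $H$ be a symmetric convex body with $\mathbb B\subseteq H\subseteq P(M)$ and $P(M)\not\subseteq LH$. There is a matrix $A$ with $\det(I+A^TA)\le2\Lambda^2/L^2$ such that every $\xi\in H$ equals $A^Tu+b$ with $|u|,|b|\le2$.*

**Proof.** Choose $g$ with $h_H(g)=1$ and $g^TMg>L^2$. Since $\mathbb B\subseteq H$, we have $|g|\le1$. Let $S=(M^{-1}+gg^T)^{-1}$. Then $\xi^TS^{-1}\xi\le2$ on $H$, and
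$$\det S=\frac{\det M}{1+g^TMg}\le\frac{\Lambda^2}{L^2}.$$
As $S^{-1}\preceq I+gg^T$, at most one eigenvalue of $S$ is below 1, and it is at least $1/2$. Thus $\det(S\vee I)\le2\Lambda^2/L^2$ and $H\subseteq\sqrt2P(S\vee I)$. Take $A=W(S\vee I)$ and apply (1). ∎

The last two lemmas are variants of the elliptical potential argument [1] and of barycentric spanners [4].

**Lemma 3.** *Let $\eta_1,\dots,\eta_m$ have norm at most $\Lambda$ and lie within distance 3 of a subspace $V$ of dimension at most $k$. Then some $\eta_t$ is within distance 6 of a vector $\sum_{s<t}\alpha_s\eta_s$ with all $|\alpha_s|\le1$.*

**Proof.** Let $\Sigma_t=36I+\sum_{s\le t}\eta_s\eta_s^T$. If $\eta_t^T\Sigma_{t-1}^{-1}\eta_t\le1$ for some $t$, then $\eta_t=6b+\sum_{s<t}\alpha_s\eta_s$ with $|b|^2+|\alpha|^2\le1$, as required.

Otherwise the determinant at least doubles at every step. Fischer's inequality for the blocks $V$ and $V^\perp$ then gives
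$$2^m\le\det(\Sigma_m/36)\le(1+m\Lambda^2)^ke^{m/4},$$
which is false for our choice of $m$. ∎

**Lemma 4.** *Let $M\in\mathcal D$ and let $Q\subseteq P(M)$ be nonempty and compact. There are $\xi_1,\dots,\xi_k\in Q$ such that every element of $\mathrm{conv}\,Q$ is within $3k$ of a vector $\sum_l\alpha_l\xi_l$ with all $|\alpha_l|\le1$.*

**Proof.** Project $Q$ onto $V(M)$. Among the projections, choose a basis of their span with the largest volume. By Cramer's rule, all projections have coefficients in $[-1,1]$ in this basis, and so do their convex combinations. The components orthogonal to $V(M)$ contribute an error of at most $\sqrt2(k+1)\le3k$. ∎

### 3.3. A dictionary of useful directions

A *dictionary* is a list of vectors of norm at most 1. A *short combination* is a linear combination of at most $\ell$ of them. Its *weight* is the sum of the absolute values of its coefficients.

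**Proposition 2.** *Let $1\le L\le\Lambda$, $\sigma>0$ and $\sigma'=\sqrt\varepsilon\,\sigma/100$. Consider $N\le\Lambda^3$ labeled points of $\sigma'\mathbb B$ with $\sigma$-separated matrices $M_i\in\mathcal D$. There are matrices $M_i'\in\mathcal D$ and a dictionary of at most $\ell\Lambda^{2+2\varepsilon}/L^2$ vectors such that:*

- *the $M_i'$ are $(\sigma'/2)$-separated and $M_i'\preceq2M_i$;*
- *every vector of every $P(M'_i)$ is within $\ell L$ of a short combination of weight at most $\Lambda^3$.*

**Proof.** Write $P_i=P(M_i)$ and $V_i=V(M_i)$.

*Step 1: a greedy selection.* We grow a set $J$ of indices, initially empty. A vector is *known* if it is within distance 8 of a sum of at most $m$ vectors, each of norm at most $\Lambda$ and each lying in some $V_j$ with $j\in J$. The empty sum is allowed. Let $H_i$ be the convex hull of the known vectors of $P_i$. It is a symmetric convex body containing $\mathbb B$. If $i\in J$, then every vector of $P_i$ is known, because it is within $\sqrt2$ of its projection onto $V_i$.

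A pair $(i,j)$ with $y_i=+1$ and $y_j=-1$ is *open* if

- $P_i\not\subseteq LH_i$ and $P_j\not\subseteq LH_j$, and
- $h_{H_i\cap H_j}(x_i-x_j)<\sigma'$.

While an open pair exists, add its two indices to $J$. Members of $J$ never belong to an open pair, so the process stops after $T\le N$ steps. Let $(i_t,j_t)$ be the pair chosen at step $t$. Write $x_t^+,x_t^-$ for its points and $H_t^+,H_t^-$ for its two hulls just before that step.

*Step 2: each step defines a likely event.* The support function of an intersection of symmetric convex bodies is the infimal convolution of their support functions. So the second condition provides a point $z_t$ with
$$h_{H_t^+}(x_t^+-z_t)\le\sigma',\qquad h_{H_t^-}(z_t-x_t^-)\le\sigma'.\tag{4}$$
Since $\mathbb B\subseteq H_t^+$, we get $|z_t|\le2\sigma'$.

By the first condition, Lemma 2 applies to $H_t^\pm$ and yields matrices $A_t^\pm$. Take $Z$ and $\tau$ from Lemma 1 with $\rho=2\sigma'$, and let
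$$\mathcal G_t=\{|A_t^+(Z-z_t)|\le\tau\ \text{ and }\ |A_t^-(Z-z_t)|\le\tau\}.$$
Stack the two matrices and use (2). Lemma 1(a), with $\Delta=2\Lambda^2/L^2$, gives
$$\Pr(\mathcal G_t)\ge L^2\Lambda^{-2-2\varepsilon}/4.\tag{5}$$

*Step 3: few of these events occur together.* For $s<t$, fix a separator $\xi_{st}\in P_{i_t}\cap P_{j_s}$ with $\langle\xi_{st},x_t^+-x_s^-\rangle\ge\sigma$. Since $j_s\in J$ before step $t$, we have $\xi_{st}\in H_t^+$.

Call $(s,t)$ *early* if $\xi_{st}$ was already known before step $s$. In that case $\xi_{st}\in H_s^-$ as well, and we fix decompositions
$$\xi_{st}=(A_t^+)^Tu+b=(A_s^-)^Tu'+b',\qquad|u|,|u'|,|b|,|b'|\le2.$$
Let $\mathcal F$ be the event that $|\langle b-b',Z\rangle|>4\tau$ for some early pair. By Lemma 1(b), $\Pr(\mathcal F)\le\Lambda^{-6}$.

Suppose that $(s,t)$ is early, that $\mathcal G_s$ and $\mathcal G_t$ occur, and that $\mathcal F$ does not. Then
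$$\begin{aligned}\langle\xi_{st},z_t-z_s\rangle&=\langle u,A_t^+(z_t-Z)\rangle+\langle u',A_s^-(Z-z_s)\rangle\\&\quad+\langle b,z_t\rangle-\langle b',z_s\rangle+\langle b'-b,Z\rangle\ \le\ 8\tau+8\sigma'.\end{aligned}$$
With (4), this gives $\sigma\le8\tau+10\sigma'\le58\sigma'/\sqrt\varepsilon<\sigma$, which is impossible.

Now suppose that $m+1$ of the events occur outside $\mathcal F$, and let $t$ be the largest of their indices. For each of the other $m$ indices $s$, let $\eta_s$ be the projection of $\xi_{st}$ onto $V_{j_s}$. It has norm at most $\Lambda$ and is within $\sqrt2$ of $\xi_{st}$, hence within 3 of $V_{i_t}$. By Lemma 3, some $\eta_s$ is within 6 of a combination of the preceding ones with coefficients in $[-1,1]$. Then $\xi_{st}$ was known before step $s$, so $(s,t)$ is early. We have just excluded this.

Outside $\mathcal F$, at most $m$ events therefore occur. Taking expectations and using (5),
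$$T\le8m\Lambda^{2+2\varepsilon}/L^2.$$
Our dictionary consists of orthonormal bases of the spaces $V_j$, $j\in J$. It has at most $2kT\le\ell\Lambda^{2+2\varepsilon}/L^2$ vectors.

*Step 4: the new matrices.* At the end no pair is open. So every opposite pair has a vector $\xi_{ij}=-\xi_{ji}\in P_i\cap P_j$ that lies in $LH_i\cup LH_j$ and satisfies $\langle\xi_{ij},x_i-x_j\rangle\ge\sigma'$. If the first condition fails, we use an original separator. If the second fails, we use a vector of $H_i\cap H_j$.

Apply Lemma 4 to the known vectors of $P_i$ or of $P_j$, as appropriate. It shows that $\xi_{ij}$ is within $11kL$ of a sum of at most $km$ vectors of norm at most $L\Lambda$, taken from the spaces indexed by $J$.

Fix $i$ and apply Lemma 4 again, now to $\{0\}\cup\{\xi_{ij}:y_j\ne y_i\}$. We obtain $k$ such sums $\zeta_1,\dots,\zeta_k$ for which every $\xi_{ij}$ is within $14k^2L$ of some $\sum_l\alpha_l\zeta_l$ with $|\alpha_l|\le1$. Define
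$$\Gamma_i=(14k^2L)^2I+k\sum_l\zeta_l\zeta_l^T,\qquad S_i=(M_i^{-1}+\Gamma_i^{-1})^{-1},\qquad M_i'=S_i\vee I.$$
Then $\xi_{ij}^T\Gamma_i^{-1}\xi_{ij}\le2$ and $\xi_{ij}^TS_i^{-1}\xi_{ij}\le3$. Hence $\xi_{ij}/2\in P(M_i')\cap P(M_j')$, which is the required separation.

Since $S_i\preceq M_i$ and $M_i\succeq I$, comparing eigenvalues gives $\det M_i'\le\det M_i$. Since $S_i\succeq I/2$, we have $M_i'\preceq2S_i$. Thus $M_i'\preceq2M_i$ and $M_i'\preceq2\Gamma_i$.

The last inequality puts every vector of $P(M_i')$ within $20k^2L\le\ell L$ of a combination of the $\zeta_l$ with coefficients at most $\sqrt{2k}$ in absolute value. Such a combination uses at most $k^3m\le\ell$ dictionary vectors, with weight at most $2k^3mL\Lambda\le\Lambda^3$. ∎

### 3.4. Encoding the labelings

**Proposition 3.** *Let $R=\lceil1/\varepsilon\rceil$ and $\theta=(\sqrt\varepsilon/200)^{R+1}$. The family $\mathcal D$ shatters no set of $N=\lceil\Lambda^{2+5\varepsilon}\rceil$ points of $\theta\mathbb B$.*

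**Proof.** Suppose that $x_1,\dots,x_N$ are shattered. We will encode at least half of the labelings injectively with fewer than $N-1$ bits.

*Step 1: dictionaries at all scales.* Let $L_r=\Lambda^{1-r/R}$ for $0\le r\le R$. For each labeling $y$, start from 1-separated matrices and apply Proposition 2 successively with $L=L_1,\dots,L_R$. Each application multiplies the separation by $\sqrt\varepsilon/200$, so the hypothesis on the points holds throughout.

We obtain $R$ dictionaries and final matrices $M_i\in\mathcal D$ that are $\sigma_*$-separated, where $\sigma_*=200\,\theta/\sqrt\varepsilon$. Pad dictionary $r$ with zeros to length $\lfloor\ell\Lambda^{2+2\varepsilon}/L_r^2\rfloor$, and put $W_i=W(M_i)$.

Each final matrix is at most $2^R$ times each of its earlier versions. So for every row $w$ of every $W_i$, and each $r\geq1$, there is a short combination $w^{(r)}$ from dictionary $r$, of weight at most $\Lambda^4$, with
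$$|w-w^{(r)}|\le\ell^2L_r.\tag{6}$$
This also holds for $r=0$ with $w^{(0)}=0$.

For each opposite pair, use (1) to fix a separator and decompositions
$$\xi=W_i^Tu+b=W_j^Tu'+b',\qquad|u|,|u'|,|b|,|b'|\le\sqrt2.\tag{7}$$
Let $\mathcal V(y)$ consist of the data points, the dictionary vectors and the rows of the $W_i$. It has at most $\Lambda^4$ elements.

*Step 2: randomness common to all labelings.* Put $\delta=\ell^{-3}$. For $1\le r\le R+1$, let $\Pi_r$ be a Gaussian matrix as in Theorem 1(ii), with $D_r=\lceil\ell^9L_{r-1}^2\rceil$ rows. Write $\Pi=\Pi_{R+1}$, which has $\ell^9$ rows.

Take $\tau$ and the Gaussian law on $\mathbb R^{\ell^9}$ from Lemma 1, with $\rho=4\theta$. Independently of the matrices, draw a sample $Z_1,\dots,Z_q$ from this law as in Theorem 1(i), with $\mu=\Lambda^{-2-2\varepsilon}/4$. Its size is $q\le\ell^{19}\Lambda^{2+2\varepsilon}\le\Lambda^3$.

Call $y$ *good* if:

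- the sample has the net property of Theorem 1(i);
- each $\Pi_r$ is $(\delta/L_{r-1})$-accurate on the span of any $\ell^2$ vectors of $\mathcal V(y)$;
- $|\langle\Pi(b-b'),Z_l\rangle|\le\tau|\Pi(b-b')|$ for every decomposition (7) and every $l$.

There are at most $\Lambda^{4\ell^2}$ spans to consider, and $\ell^3$ is much larger than $\ell^2\ln\Lambda$. So Theorem 1, Lemma 1(b) and a union bound show that each $y$ is good with probability at least $1/2$. Fix the matrices and the sample so that at least half of the labelings are good.

*Step 3: the code.* For a good $y$, define
$$\widetilde E_i^{\,y}=\{z:|W_i(\Pi^Tz-x_i)|\le2\tau\}.$$
No $Z_l$ lies in two such sets with opposite labels. Indeed, $b-b'$ in (7) is spanned by the rows of $W_i$ and $W_j$, so $|\Pi(b-b')|\le4$. A common point $Z_l$ would give
$$\begin{aligned}\sigma_*\le\langle\xi,x_i-x_j\rangle&=\langle u,W_i(x_i-\Pi^TZ_l)\rangle-\langle u',W_j(x_j-\Pi^TZ_l)\rangle\\&\quad+\langle b,x_i\rangle-\langle b',x_j\rangle-\langle\Pi(b-b'),Z_l\rangle\\&\le12\tau+4\theta\le148\,\theta/\sqrt\varepsilon,\end{aligned}$$
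a contradiction.

The code of $y$ has two parts.

- The *sketch* lists $\Pi_re$ and $\Pi_{r+1}e$ for each $r$ and each vector $e$ of dictionary $r$, with coordinates rounded to multiples of $\Lambda^{-10}$.
- The *marks* record which $Z_l$ lie in some $\widetilde E_i^{\,y}$ with $y_i=+1$.

All coordinates in the sketch have absolute value at most 2, and $(L_{r-1}/L_r)^2\le\Lambda^{2\varepsilon}$. So the code has a fixed length of at most
$$\ell^{11}\Lambda^{2+4\varepsilon}+q<N-1$$
bits. It remains to prove that it determines a good labeling.

*Step 4: comparing two labelings with the same sketch.* Let $y,y'$ be good and have the same sketch. Fix $i$, write $x=x_i$, and let $W,W'$ be the matrices $W_i$ of the two labelings. Consider the linear form
$$f(\xi)=\langle\xi,x\rangle-\langle\Pi\xi,\Pi x\rangle .$$

Let $w$ be a row of $W'$. Its approximations $w^{(r)}$ use the dictionaries of $y'$. Let $\tilde w^{(r)}$ be the combinations with the same coefficients in the dictionaries of $y$, and put
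$$a_r=w^{(r)}-w^{(r-1)},\qquad\tilde a_r=\tilde w^{(r)}-\tilde w^{(r-1)}.$$
By (6), $|a_r|\le2\ell^2L_{r-1}$. Equality of the sketches gives
$$|\Pi_r(a_r-\tilde a_r)|\le2\Lambda^4\sqrt{D_r}\,\Lambda^{-10}\le\delta.$$
We use the accuracy of $\Pi_r$ on $\mathrm{span}(a_r,x)$, which holds because $y'$ is good, and on $\mathrm{span}(\tilde a_r,x)$, which holds because $y$ is good. It gives first $|\tilde a_r|\le3\ell^2L_{r-1}$, and then
$$|\langle a_r-\tilde a_r,x\rangle|\le5\delta\ell^2\theta+2\delta\theta\le6\theta/\ell.$$

Put $\tilde w=\tilde w^{(R)}$. Summing over $r$ yields $|\langle w^{(R)}-\tilde w,x\rangle|\le6R\theta/\ell$. The sketches also give $|\Pi(w^{(R)}-\tilde w)|\le\delta$. Finally, $w-w^{(R)}$ has norm at most $\ell^2$, and $\Pi$ is $\delta$-accurate on its span with $x$. Altogether,
$$|f(w-\tilde w)|\le8R\theta/\ell,\qquad|\Pi(w-\tilde w)|\le3\ell^2.\tag{8}$$

Stack $W$ and $W'$ into a matrix $U$. Take a unit vector $u$ and let $\xi=U^Tu$. Let $\tilde\xi$ be obtained from $\xi$ by replacing each row $w$ of $W'$ with $\tilde w$. Then $\tilde\xi$ and $x$ are spanned by at most $k\ell+k+1\le\ell^2$ vectors of $\mathcal V(y)$. So $|f(\tilde\xi)|\le2\delta\theta|\Pi\tilde\xi|$, and (8) gives
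$$|f(\xi)|\le2\delta\theta\big(|\Pi\xi|+3k\ell^2\big)+8kR\theta/\ell\le\theta|\Pi\xi|+\theta.$$
Since $|\Pi x|\le2\theta$, it follows that $|\langle\xi,x\rangle|\le3\theta|\Pi\xi|+\theta$. By homogeneity,
$$|\langle u,Ux\rangle|\le4\theta\big(|u|^2+|\Pi U^Tu|^2\big)^{1/2}\quad\text{for all }u.\tag{9}$$

*Step 5: the two sets share a sample point.* By (9), the map $(u,\Pi U^Tu)\mapsto\langle u,Ux\rangle$ is a linear form of norm at most $4\theta$. Representing it by a vector $(g,z)$ gives
$$Ux=g+U\Pi^Tz,\qquad|g|,|z|\le4\theta.$$
Accuracy on the rows of $W$ gives $\det(I+W\Pi^T\Pi W^T)\le(1+\delta)^k\Lambda^2\le2\Lambda^2$, and the same holds for $W'$. By (2), Lemma 1(a) applies to $A=U\Pi^T$ with $\Delta=2\Lambda^2$.

So, with probability at least $\mu$, a point $Z$ drawn from our Gaussian law satisfies $|U(\Pi^TZ-x)|\le\tau+4\theta\le2\tau$. Hence $\widetilde E_i^{\,y}\cap\widetilde E_i^{\,y'}$ has measure at least $\mu$ and contains some $Z_l$. If $y_i\ne y_i'$, Step 3 shows that exactly one of the two labelings marks $Z_l$.

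The code is therefore injective on at least $2^{N-1}$ labelings, which contradicts its length. ∎

### 3.5. Generalization bound

We can now state the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon\ge1$ with the following property, in every dimension $d$. Let the data lie in $K\mathbb B$, and suppose that the eigenvalues of each $M\in\mathcal M$ satisfy*
$$\prod_j\max\{1,\,C_\varepsilon K^2\lambda_j(M)\}\le\Lambda^2 .$$
*Then $\mathrm{cap}(\mathcal M)\le C_\varepsilon\Lambda^{2+\varepsilon}$. In particular:*

(a) *$\mathrm{cap}(\mathcal M_v)\le C_{K,\varepsilon}\,v^{-2-\varepsilon}$ for all $v\in(0,1]$.*

(b) *If $K=1$, $\gamma\le1$, $k\ge1$, and every $M\in\mathcal M$ has rank at most $k$ and satisfies $M\preceq\gamma^{-2}I$, then $\mathrm{cap}(\mathcal M)\le(C'_\varepsilon/\gamma)^{(2+\varepsilon)k}$.*

(c) *If every $M\in\mathcal M$ has Frobenius norm at most $B$, then $\mathrm{cap}(\mathcal M)\le Ce^{CK^4B^2}$.*

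**Proof.** Use Proposition 3 with $\varepsilon/10$ in place of $\varepsilon$, and take $C_\varepsilon\ge\theta^{-2}$. Scale the data by $\theta/K$ and replace each $M$ with $(K^2\theta^{-2}M)\vee I$. This can only shrink the scaled ellipsoids, and the new matrices belong to $\mathcal D$. The bound follows for large $\Lambda$. Smaller values are covered by monotonicity, after increasing $C_\varepsilon$.

For (a), put $c=C_\varepsilon K^2$ and let $\lambda_1,\dots,\lambda_h$ be the eigenvalues above $1/c$. We may assume $h\ge1$. Bounding the Gaussian density by its maximum on the corresponding subspace gives
$$v\le(e/h)^{h/2}\prod_{j\le h}\lambda_j^{-1/2}.$$
Thus $\prod_{j\le h}c\lambda_j\le(ce/h)^hv^{-2}\le e^cv^{-2}$, and we take $\Lambda=e^{c/2}/v$.

For (b), take $\Lambda^2=(C_\varepsilon/\gamma^2)^k$. For (c), take $\varepsilon=1$ and use $\max\{1,t\}\le e^{t^2}$. ∎

**Corollary 1.** *Draw $p\ge1$ positives and $n$ negatives independently from two distributions on $K\mathbb B$. Assume that every finite sample from these distributions is almost surely admissible for $\mathcal M_v$. Put $D=\mathrm{cap}(\mathcal M_v)\le C_{K,\varepsilon}v^{-2-\varepsilon}$. There is a rule, using only $v$ and the labeled sample, whose false negative rate $\alpha$ and false positive rate $\beta$ satisfy*
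$$\mathbb E\alpha\le\frac D{p+1},\qquad\mathbb E\beta\le\frac D{n+1}.$$
*At class ratio $p:n$, its expected F-measure is at least $1-2D/p$.*

**Proof.** We use the one-inclusion rule [10], with the usual measurability conventions. For each finite set of points, fix an orientation of its admissible labelings as in Theorem 1(iii). Given a query, consider the admissible labelings of the sample and the query that agree with the training labels. If there is one, follow it. If there are two, follow the head of the edge joining them.

On any admissible sample, this rule makes at most $D$ leave-one-out errors. Exchangeability of $p+1$ positives gives the first bound, and exchangeability of $n+1$ negatives gives the second. Finally,
$$1-F=\frac{p\alpha+n\beta}{2p-p\alpha+n\beta}\le\alpha+\frac np\,\beta.\qquad∎$$

There is also a consequence for noisy data. Define the *volume-margin error* of any classifier $h:\mathbb R^d\to\{\pm1\}$ as the probability, over an example $(x,y)$, that $h$ is not identically $y$ on any $E(x,M)$ with $M\in\mathcal M_v$. Alon et al. [2] prove that a partial class of VC dimension $D$ is agnostically learnable, to excess error $\eta$ with constant confidence, from $O(D\eta^{-2}\ln^2(2D/\eta))$ examples. By Theorem 2(a), for fixed $K$ and $\eta$, a sample of size $v^{-2-o(1)}$ suffices to come within $\eta$ of the best volume-margin error among *all* classifiers.

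## 4. Lower bounds

### 4.1. The exponent and the exclusion condition

**Proposition 4.**

(a) *For $v\le2/3$, we have $\mathrm{cap}(\mathcal M_v)\ge\min\{d,\lfloor K^2/9v^2\rfloor\}$. Consequently, for fixed $K$,*
$$\sup_d\ \mathrm{cap}(\mathcal M_v)=v^{-2+o(1)}\qquad(v\to0).$$

(b) *Suppose that Definition 1 only required each ellipsoid to exclude the points of the other class. Then, for $K=1$ and $v=1/3$, the capacity would be at least $\lfloor e^{cd}\rfloor$ for an absolute $c>0$.*

**Proof.** (a) This is the classical example for halfspaces. Take $x_i=Ke_i$ for $i\le N\le d$. For a labeling $y$, padded with zeros to a vector of $\mathbb R^d$, give every point the matrix $M=4K^{-2}yy^T$. Opposite slabs are disjoint. Their half-width is $K/(2\sqrt N)$, so their Gaussian volume is at least $\min\{2/3,K/(3\sqrt N)\}$.

(b) Take $\lfloor e^{cd}\rfloor$ unit vectors with pairwise inner products at most $1/2$, and put $M_i=5x_ix_i^T$. Then $\mathrm{vol}(M_i)>1/3$, and $E(x_i,M_i)$ contains no other $x_j$. ∎

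Every learner needs a sample size at least proportional to the capacity to reach a small constant error [2]. So the exponent in (a) is also that of the distribution-free sample complexity.

### 4.2. Local versus global metrics

A single fixed matrix of rank $k$ with $M\preceq\gamma^{-2}I$ shatters at most $(1+1/\gamma)^k$ points of $\mathbb B$, by a packing argument. We now show that local metrics nearly square this number, even in low dimension. The construction adapts the use of tangents to a quadric with small integer slopes in [11].

**Proposition 5.** *Let $k\ge3$, $d\ge2k$ and $K=1$. For small $\gamma$, the family of PSD matrices of rank at most $k$ with $M\preceq\gamma^{-2}I$ has capacity at least $c_k\gamma^{-(2k-\sqrt{8k})}$.*

**Proof.** Let $t=\lfloor\sqrt{2k}\rfloor$ and $h=k-t\ge1$. For an integer $g\ge2$, put $q=g^t$. Consider the points $(u,w,z)$ with
$$u,w\in\{0,\dots,q-1\}^h,\qquad z\in\{0,\dots,qg-1\}^t.$$
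Let $\phi(z)=\sum_{l=1}^tg^{l-1}z_l$. The integer $\phi(z)-|u|^2+|w|^2$ takes at most $(2h+3)q^2$ values. So it is constant on a set of points $(u_i,w_i,z_i)$ of size
$$N\ge q^{2h-2}(qg)^t/(2h+3).$$

Let $X(u)$ be the $t\times h$ matrix whose columns are the base-$g$ digits of the coordinates of $u$. Then $\phi(X(u)a)=\langle u,a\rangle$ for all $a$. With $\eta=1/(7h)$, define two regions of $\mathbb R^{2h+t}$ centered at point $i$:
$$G_i^+:\quad|w-w_i|_\infty\le\eta/g,\qquad|z-z_i-2X(u_i)(u-u_i)|_\infty\le\eta,$$
$$G_i^-:\quad|u-u_i|_\infty\le\eta/g,\qquad|z-z_i+2X(w_i)(w-w_i)|_\infty\le\eta.$$
If $G_i^+$ meets $G_j^-$, the integer vector
$$z_i-z_j+2X(u_i)(u_j-u_i)+2X(w_j)(w_i-w_j)$$
has sup norm at most $(2+4h)\eta<1$, so it is zero. Applying $\phi$ gives $-|u_i-u_j|^2-|w_i-w_j|^2=0$. Hence $u_i=u_j$ and $w_i=w_j$, and then $z_i=z_j$. Thus $G_i^+\cap G_j^-=\emptyset$ for $i\ne j$.

Divide $u$ and $w$ by $q\sqrt{2k}$, and $z$ by $qg\sqrt{2k}$. The points now lie in $\mathbb B$. Each region is defined by $k$ linear forms with coefficients of size at most 2, each form being bounded by $\eta/(qg\sqrt{2k})$. So the region contains a concentric ellipsoid whose matrix has rank at most $k$ and satisfies $M\preceq(C_kg^{t+1})^2I$. Using $G_i^{y_i}$ at point $i$ shows that every labeling is admissible. Any further coordinates of $\mathbb R^d$ are left unconstrained.

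Choose the largest $g$ with $C_kg^{t+1}\le1/\gamma$. Then $N\ge c_k\gamma^{-\kappa}$, where
$$\kappa=t+\frac{(2h-2)t}{t+1}=2k-\frac{2k}{t+1}-t\ge2k-\sqrt{8k}.\qquad∎$$

These ellipsoids have Gaussian volume at least $c_k'\gamma^k$. So no exponent below 2 can hold in Proposition 1 for all $d$, even if the constant in front may depend arbitrarily on $d$.

## 5. Conclusion

For bounded data, the volume of mutually excluding ellipsoids plays the role that the margin plays for halfspaces. It gives a dimension-free capacity with the same optimal exponent, without any regularity of the boundary or of the field of metrics. This links the size of local ellipsoids to the error of a classifier, as asked in [13]. The link requires the stronger exclusion condition of Definition 1, and Proposition 4(b) shows that the original condition cannot give a dimension-free capacity.

The guarantees concern the one-inclusion rule and do not cover the decision rule of ME². Our constants also grow very quickly as $\varepsilon\to0$. It remains open whether the factor $v^{-o(1)}$ can be removed, whether ellipsoids can be replaced by arbitrary symmetric convex sets, and which families of local metrics admit an efficient learner.

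## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved algorithms for linear stochastic bandits, NIPS, 2011.

[2] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, FOCS, 2021.

[3] R. Arriaga, S. Vempala, An algorithmic theory of learning: robust concepts and random projection, Mach. Learn. 63 (2006) 161–182.

[4] B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. Syst. Sci. 74 (2008) 97–114.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989) 929–965.

[6] B. Bollobás, On generalized graphs, Acta Math. Acad. Sci. Hungar. 16 (1965) 447–452.

[7] M. Dong et al., Learning local metrics and influential regions for classification, arXiv:1802.03452.

[8] F. Eiras et al., ANCER: anisotropic certification via sample-wise volume maximization, arXiv:2107.04570.

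[9] L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer, Efficient classification for metric data, arXiv:1306.2547.

[10] D. Haussler, N. Littlestone, M. Warmuth, Predicting {0,1}-functions on randomly drawn points, Inf. Comput. 115 (1994) 248–292.

[11] Z. Hunter, C. Pohoata, J. Verstraete, S. Zhang, Large point-line matchings and small Nikodym sets, arXiv:2601.19879.

[12] I. Kuzborskij, N. Cesa-Bianchi, Nonparametric online regression while learning the metric, arXiv:1705.07853.

[13] G. Metzler et al., Learning maximum excluding ellipsoids from imbalanced data with theoretical guarantees, Pattern Recognit. Lett. 112 (2018) 310–316.

[14] T. Royen, A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139–145.

[15] V. Vapnik, Statistical Learning Theory, Wiley, 1998.

[16] N. Verma, K. Branson, Sample complexity of learning Mahalanobis distance metrics, arXiv:1505.02729.

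[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] J. Wang et al., Parametric local metric learning for nearest neighbor classification, arXiv:1209.3056.
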